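# A Direct Proof of Nonapproximability for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lusena, Goldsmith, and Mundhenk proved that the finite-horizon, history-dependent value of a POMDP with non-negative rewards can be approximated within a constant factor in polynomial time if and only if P = PSPACE. We give a short proof of this theorem that assumes only the PSPACE-completeness of quantified Boolean formulas. The process plays an algebraic game with its controller and checks one secretly chosen equation. Chaining copies of the process gives value 1 for true formulas and exponentially small value for false ones.

## 1. Introduction

A student who does not know which question will be graded has to answer all of them. The controller of a partially observable Markov decision process (POMDP) can be put in the same position, and this makes the value of the process hard even to estimate.

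Lusena, Goldsmith, and Mundhenk (2001) established several results of this kind. The principal one, their Theorem 4.11, says that for each $0\le\varepsilon<1$ the history-dependent value of POMDPs with non-negative rewards is $\varepsilon$-approximable if and only if P = PSPACE.

Their argument imports a bounded-error form of stochastic satisfiability from the proof of IP = PSPACE. The process cannot store an assignment to the resulting formula, so it asks the controller to repeat the assignment. It must then detect a controller that changes its answers, and the analysis must weigh the gains from cheating against the penalties.

Here we reduce directly from quantified Boolean formulas. The algebra behind IP = PSPACE can be arranged as a list of equations, each involving only a constant number of elements of a small field. A POMDP can remember everything that occurs in one such equation. The controller therefore never has to repeat anything, and the Boolean encoding of a verifier, the consistency check, and the analysis of cheating all drop out. Table 1 compares the two proofs.

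| | Lusena et al. (2001) | this paper |
|---|---|---|
| hardness assumed | bounded-error SSAT, via IP = PSPACE | QSAT |
| basic process | store a bit, assign, replay the assignment | play once, check one equation |
| consistency check | needed | none |
| amplification | induction on gains and penalties | product of probabilities |
| resulting gap | $k(1-2^{-c})$ versus $k2^{-c}+2n$ | $1$ versus $2^{-c}$ |

Table 1: The two reductions ($n$ variables, $k$ repetitions, error parameter $c$)

### 1.1 Hidden Tests and Interactive Proofs

The secret test comes from Papadimitriou and Tsitsiklis (1987). Their process hides one clause of a quantified formula and sets the universal variables at random. A false formula may then be exposed with only exponentially small probability. This gives hardness for exponentially small error (see also Brice, Cano, Chatterjee, Henzinger, & Muroya, 2026, Lemma 4), but not for constant error. We keep their plan and change the game being played. Our chain of copies is the one that Lusena et al. use for time-dependent policies in their Theorem 4.7.

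The algebra is also borrowed, although we prove all that we use. Arithmetization and the root-counting argument come from Lund, Fortnow, Karloff, and Nisan (1992) and Shamir (1992), and the linearization operators from Shen (1992). Claims 1 and 2 below are Shen's argument with the clauses multiplied in one at a time, so that no test reads the whole formula. Linearizing between individual gates also appears in the work of Couillard, Czerner, Esparza, and Majumdar (2023).

The theorem can be derived from stronger known results as well. One route combines IP = PSPACE with the simulation of polynomial-time verifiers by private-coin, logarithmic-space verifiers (Condon, 1991, 1993). Another starts from the probabilistically checkable debates of Condon, Feigenbaum, Lund, and Shor (1997). Both routes need an interactive proof for PSPACE and then a further theorem to make its verifier weak enough. Our contribution is to dispense with that second layer. The larger gap in Table 1 could also be obtained by those routes.

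### 1.2 Structure of This Paper

Section 2 fixes the model. Section 3 defines approximation and proves the easy direction of the theorem. Section 4 gives the reduction, the theorem, and its corollaries.

## 2. Definitions

We use the model and the encoding of Lusena et al. (2001).

### 2.1 Partially Observable Markov Decision Processes

A POMDP $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$ has finite sets of states, actions, and observations, and starts in $s_0$. In state $s$ the controller sees $o(s)$. Action $a$ then earns $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. If these probabilities are all 0, the run stops.

We write $|M|$ for the number of states. The functions are given by tables, and there are at most $|M|$ actions. Probabilities are binary fractions and rewards are integers, each with at most $|M|$ bits.

### 2.2 Policies and Performances

A *history-dependent policy*, here simply a *policy*, is a map $\pi:\mathcal O^*\to\mathcal A$ from the observations so far to the next action. Fix a rational discount factor $0<\beta\le1$. If $\sigma_i$ and $a_i$ are the state and action at step $i$, the *value* of $M$ is

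$$\mathrm{val}_\beta(M)=\max_\pi\ \mathbf E_\pi\Big[\sum_{i=0}^{|M|-1}\beta^i\,r(\sigma_i,a_i)\Big].$$

The case $\beta=1$ is total expected reward. We abbreviate $\mathrm{val}_1$ to $\mathrm{val}$.

### 2.3 Quantified Formulas

QSAT asks whether a closed formula

$$\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m),\qquad Q_i\in\{\exists,\forall\},$$

is true. Each clause is a disjunction of one to three literals on distinct variables. QSAT is PSPACE-complete (Stockmeyer & Meyer, 1973; see Garey & Johnson, 1979). We assume no other result from complexity theory.

## 3. Approximability

For $0\le\varepsilon<1$, call the value *$\varepsilon$-approximable* if some polynomial-time algorithm, given $M$, returns a number $w$ with

$$|w-\mathrm{val}_\beta(M)|\le\varepsilon\,|\mathrm{val}_\beta(M)|.$$

Our results also hold if overestimates are forbidden. The hardness proof allows error on either side, and the following standard algorithm is exact.

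**Theorem 3.1** *If* P = PSPACE, *then $\mathrm{val}_\beta(M)$ can be computed exactly in polynomial time, for rewards of either sign.*

**Proof** Let $b$ be a row vector of non-negative weights on the states, and let $V_h(b)$ be the best weighted reward obtainable from $b$ in $h$ steps. Let $b^z$ be $b$ with the entries outside $o^{-1}(z)$ set to 0, and let $T_a$ be the transition matrix of action $a$. A policy chooses an action and a continuation separately for each first observation $z$. Hence $V_0=0$ and

$$V_h(b)=\sum_{z\in\mathcal O}\ \max_{a\in\mathcal A}\Big(\sum_s b^z(s)\,r(s,a)+\beta\,V_{h-1}(b^zT_a)\Big).$$

The value is $V_{|M|}$ at the unit vector of $s_0$.

Evaluate this recursion depth first. Its depth is $|M|$. If $d$ is the denominator of $\beta$, all numbers that arise have common denominator $(d2^{|M|})^{|M|}$ and magnitude at most $|M|2^{|M|}$. Polynomial space therefore suffices. If P = PSPACE, the sign and each of the polynomially many bits of the value's numerator can be found in polynomial time. □

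## 4. Non-Approximability for Finite-Horizon POMDPs

The converse rests on the following reduction.

**Theorem 4.1** *Given an instance $\Phi$ of* QSAT *and an integer $c\ge1$, one can compute, in time polynomial in $|\Phi|$ and $c$, a POMDP $M_c(\Phi)$ and an integer $H<|M_c(\Phi)|$ with the following properties.*

1. *Every reward is 0 or 1, and reward 1 can be earned only at step $H$.*
2. *If $\Phi$ is true, then $\mathrm{val}(M_c(\Phi))=1$.*
3. *If $\Phi$ is false, then $\mathrm{val}(M_c(\Phi))\le2^{-c}$.*

**Proof** We describe a game with $N$ tests, and then a process that checks one of them.

**The game.** Let $L$ abbreviate a string of $n$ new symbols $L_1\cdots L_n$, and form the word

$$(Q_1x_1)\,L\ \cdots\ (Q_nx_n)\,L\ \ C_1\,L\ \cdots\ C_m\,L\ \ \mathbf 1 .$$

It has $N=(n+m)(n+1)+1$ symbols. Let $q$ be the least power of 2 with $q\ge4N$, and let $\mathbb F$ be the field with $q$ elements. Let $G$ be the set of the $q^3$ univariate polynomials over $\mathbb F$ of degree at most 2. Reading $\neg x_i$ as $1-x_i$, identify a clause $C$ with the multilinear polynomial $1-\prod_{\ell\in C}(1-\ell)$.

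The $j$th symbol of the word has a *pivot* variable and a *rule* $E_j(x,g)$, where $x=(x_1,\dots,x_n)$ and $g$ is a univariate polynomial.

| $j$th symbol | pivot | $E_j(x,g)$ |
|---|---|---|
| $\forall x_i$ | $x_i$ | $g(0)\,g(1)$ |
| $\exists x_i$ | $x_i$ | $1-(1-g(0))(1-g(1))$ |
| $L_i$ | $x_i$ | $(1-x_i)\,g(0)+x_i\,g(1)$ |
| clause $C$ | the first variable $x_i$ of $C$ | $C(x)\,g(x_i)$ |
| $\mathbf 1$ | $x_1$ | $1$ |

Each rule reads at most three coordinates of $x$. Call this set of coordinates $D_j$. Write $x[j,\rho]$ for $x$ with the pivot of symbol $j$ replaced by $\rho$.

The game starts with the point $u_0=(0,\dots,0)\in\mathbb F^n$ and the element $v_0=1$. In round $j=1,\dots,N$, the player, who has seen $\rho_1,\dots,\rho_{j-1}$, names some $g_j\in G$. Then a fresh $\rho_j\in\mathbb F$ is drawn uniformly, and we set

$$u_j=u_{j-1}[j,\rho_j],\qquad v_j=g_j(\rho_j).$$

*Test $j$* is the equation

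$$v_{j-1}=E_j(u_{j-1},g_j).$$

All $N$ rounds are played, whether or not the tests hold.

To analyze the game, define polynomials in $x$ by $P_N=0$ and

$$P_{j-1}(x)=E_j\big(x,\ X\mapsto P_j(x[j,X])\big)\qquad(j=N,\dots,1).$$

**Claim 1** *Each $P_j$ has degree at most 2 in each variable. Moreover, $P_0(u_0)$ is 1 if $\Phi$ is true and 0 otherwise.*

**Proof** Read the word from right to left. The last symbol gives $P_{N-1}=1$. The symbol $L_i$ makes the degree in $x_i$ at most 1, raises no other degree, and changes no value on $\{0,1\}^n$. So each clause or quantifier receives a multilinear polynomial and returns one of degree at most 2 in each variable. On $\{0,1\}^n$, a clause symbol conjoins its clause and a quantifier symbol applies its quantifier. Thus $P_0$ equals the truth value of $\Phi$ there. □

**Claim 2** *If $\Phi$ is true, some strategy always passes all tests. If $\Phi$ is false, every strategy fails some test with probability at least $\frac12$.*

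**Proof** Put $h_j(X)=P_j(u_{j-1}[j,X])$. This polynomial is determined by $\rho_1,\dots,\rho_{j-1}$, and it lies in $G$ by Claim 1. By definition,

$$P_{j-1}(u_{j-1})=E_j(u_{j-1},h_j),\qquad P_j(u_j)=h_j(\rho_j).\tag{1}$$

Call $v_j$ *right* if $v_j=P_j(u_j)$, and *wrong* otherwise.

If $\Phi$ is true, then $v_0$ is right. By (1), playing $g_j=h_j$ keeps every $v_j$ right and passes every test.

If $\Phi$ is false, then $v_0$ is wrong. Call round $j$ *lucky* if $g_j\ne h_j$ but $g_j(\rho_j)=h_j(\rho_j)$. Both polynomials are fixed before $\rho_j$ is drawn, and distinct members of $G$ agree on at most two points. So with probability at least $1-2N/q\ge\frac12$, no round is lucky.

Consider a play with no lucky round. If $v_{j-1}$ is wrong and test $j$ holds, then $g_j\ne h_j$ by (1), and so $v_j$ is wrong. Hence either one of the first $N-1$ tests fails, or $v_{N-1}$ is wrong. In the latter case $v_{N-1}\neq1$, and test $N$ fails. □

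**The process.** The process $M(\Phi)$ secretly picks an index $k$ and runs the game, storing only those coordinates of the point that test $k$ reads. To keep probabilities binary, we draw $k$ from $\{1,\dots,q\}$. For $k>N$ there is no test, and we put $D_k=\emptyset$.

The actions are the elements of $G$. The states are $s_0$, $s_{pass}$, $s_{fail}$, and the tuples

$$(k,j,y,v,\rho),\qquad 1\le k\le q,\quad 1\le j\le N,\quad y\in\mathbb F^{D_k},\quad v,\rho\in\mathbb F.$$

In a tuple, only $\rho$ is observed. The other three states are observed by name.

From $s_0$, every action leads to $(k,1,\vec0,1,0)$ with $k$ uniform. From $(k,j,y,v,\rho)$, action $g$ leads

- to $s_{fail}$, if $j=k$ and $v\ne E_k(y,g)$;
- otherwise to $s_{pass}$, if $j=N$;
- otherwise to $(k,\ j+1,\ y[j,\rho'],\ g(\rho'),\ \rho')$, with $\rho'\in\mathbb F$ uniform.

Here $y[j,\rho']=y$ when the pivot of symbol $j$ is not in $D_k$. The states $s_{pass}$ and $s_{fail}$ are sinks.

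**Claim 3** *If $\Phi$ is true, some policy reaches $s_{pass}$ with probability 1. If $\Phi$ is false, every policy reaches it with probability at most $1-\frac1{2q}$.*

**Proof** Draw $k,\rho_1,\dots,\rho_N$ independently in advance, and put $\rho_0=0$. Whatever $k$ is, a run that reaches round $j$ has produced the observations $s_0,\rho_0,\dots,\rho_{j-1}$. A policy $\pi$ therefore defines the strategy $g_j=\pi(s_0,\rho_0,\dots,\rho_{j-1})$, and every strategy arises in this way. The full play of this strategy depends only on the $\rho_j$, so it is independent of $k$.

By induction on $j$, a run that reaches round $j$ is in state $(k,j,u_{j-1}|_{D_k},v_{j-1},\rho_{j-1})$. It thus ends in $s_{fail}$ if $k$ is the index of a failed test in that play, and in $s_{pass}$ otherwise. Given a play with a failed test, the first event has probability at least $1/q$. Now apply Claim 2. □

**The chain.** Form $M_c(\Phi)$ from $2qc$ copies of $M(\Phi)$. Replace $s_{pass}$ in each copy but the last by $s_0$ of the next copy, and merge all the states $s_{fail}$ into one sink. In the last $s_{pass}$, every action earns 1 and leads to that sink. All other rewards are 0.

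The reward can be earned only at step $H=2qc(N+1)$. A run that earns it has visited $H+1$ distinct states, so $H<|M_c(\Phi)|$.

If $\Phi$ is true, the controller can pass every copy with certainty, and the value is 1. Suppose that $\Phi$ is false. Conditioned on any run up to the start of a copy, the controller follows some policy for $M(\Phi)$ within that copy, and the copy uses fresh randomness. By Claim 3, the value is at most

$$\Big(1-\frac1{2q}\Big)^{2qc}\le e^{-c}\le2^{-c}.$$

Finally, $q<8N$, each copy has between $q^3$ and $Nq^6+3$ states, there are $q^3$ actions, and every probability is $0$, $1$, or $1/q$. An irreducible polynomial defining $\mathbb F$ can be found by exhaustive search in time polynomial in $q$. So $M_c(\Phi)$ meets the conventions of Section 2, and its tables can be written in polynomial time. □

The theorem of Lusena et al. follows, for total and for discounted reward.

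**Theorem 4.2** *(Lusena et al., 2001, Theorem 4.11) For each $0\le\varepsilon<1$, the finite-horizon, history-dependent value of POMDPs with non-negative rewards has a polynomial-time $\varepsilon$-approximation exactly when* P = PSPACE.

**Proof** If P = PSPACE, apply Theorem 3.1.

Conversely, fix $c$ with $2^{1-c}\le1-\varepsilon$, and let $w$ be the output of an $\varepsilon$-approximation on $M_c(\Phi)$. By property 1, $\mathrm{val}_\beta(M_c(\Phi))=\beta^H\,\mathrm{val}(M_c(\Phi))$. Hence

- if $\Phi$ is true, then $w\ge(1-\varepsilon)\beta^H\ge2^{1-c}\beta^H$;
- if $\Phi$ is false, then $w\le(1+\varepsilon)2^{-c}\beta^H<2^{1-c}\beta^H$.

One comparison decides QSAT, so P = PSPACE. □

Theorem 3.1 allows rewards of either sign, so we also recover Corollary 4.12 of Lusena et al.

**Corollary 4.3** *Theorem 4.2 also holds for POMDPs with unrestricted rewards.*

The same reduction rules out other kinds of guarantee.

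**Corollary 4.4** *Fix $0<\delta<1$, $0\le\eta<\frac12$, and an integer $k\ge1$. Unless* P = PSPACE, *no polynomial-time algorithm for POMDPs with non-negative rewards returns a number $w$ with any one of the following guarantees.*

1. *$2^{-|M|^{1-\delta}}\,\mathrm{val}(M)\le w\le\mathrm{val}(M)$.*
2. *$|w-\mathrm{val}(M)|\le\eta$, even when every run has total reward 0 or 1.*
3. *$|w-\mathrm{val}(M)|\le k$.*

**Proof** For the first guarantee, let $p=2q(Nq^6+3)$ and $c=p^{\lceil1/\delta\rceil}$. Then $|M_c(\Phi)|^{1-\delta}\le(cp)^{1-\delta}<c$, so $w>2^{-c}$ exactly when $\Phi$ is true.

For the second, choose $c$ with $2^{-c}<1-2\eta$. The two cases of Theorem 4.1 then differ by more than $2\eta$.

For the third, take $c=k$ and raise the final reward to $5k$. The two cases then differ by more than $2k$. □

Theorem 4.1 also implies PSPACE ⊆ IP, since a verifier can simulate $M_2(\Phi)$ with private coins while the prover acts as controller. Every proof of Theorem 4.1 thus yields a proof of Shamir's theorem. In ours, that part of the work is done by Claims 1 and 2.
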